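# Counting Solution Clusters by Counting Peaks

Claude

*Autonomous unpublished manuscript*

### A Short Proof of the Exactness Theorems for $Z_{(-1)}$

This note gives one short, elementary proof of both exactness theorems of Kroc, Sabharwal, and Selman (2010) on solution clusters. Join two solutions of a constraint satisfaction problem (CSP) when they disagree on exactly one variable. The connected components of the resulting graph are the *clusters*. Those authors estimate the number of clusters by a signed sum $Z_{(-1)}$. They state that it is exact for 2-SAT, and for 3-coloring (3-COL) under a condition on the clusters, which we will see must be imposed on each connected component of the input graph that has an edge. The question here is, *why should a signed sum count connected components?*

Our answer is to direct every step between solutions, so that it either raises or lowers a variable, and to call a solution a *peak* if no variable can be raised. In both problems, $Z_{(-1)}$ is the number of peaks, and no cluster has two peaks. A cluster therefore contributes 1 precisely when raising variables in it comes to a halt. The proof uses no outside results.

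Several routes to these theorems are known. Kroc, Sabharwal, and Selman (2010) outline a recursion on the variables. It requires showing that clusters do not fragment when a variable is restricted and, for colorings, overcoming a second obstacle that they call simultaneous valuation. Other routes follow from reading $Z_{(-1)}$ as an Euler characteristic. For 2-SAT, one can show that clusters are median graphs and apply the alternating cube-count identity of Soltan and Chepoi and of Škrekovski (2001); see also (Brešar, Klavžar, and Škrekovski 2003). Alternatively, one can use the vanishing of higher homology, which Schnider and Weber (2023) prove with Mayer–Vietoris sequences. For 3-COL, the closest work is that of Fujii et al. (2024), extending Čukić and Kozlov (2004). For a connected input graph, they show that each component of the complex of colorings is homotopy equivalent to a point or a circle, and they give a criterion for which. They do so by constructing the universal cover, proving it contractible, and computing its automorphism group. Theorem 2 below can be deduced from their results, so our contribution is the proof. It covers both problems at once and needs no recursion on the instance, no median structure, and no topology.

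The individual ideas have precedents. Grouping cubes by an extreme corner is a standard device; compare the description of CAT(0) cube complexes in (Ardila, Owen, and Sullivant 2012). Uniqueness of the peak is an instance of the diamond argument (Newman 1942). Its Boolean case, with essentially the same path exchange, is due to Gopalan et al. (2009). Raising a color is the pushing operation on graph orientations (Pretzel 1986; Propp 2002), and our halting argument is the one familiar from chip-firing (Björner, Lovász, and Shor 1991). The frozen cycles in the last step appear in (Cereceda, van den Heuvel, and Johnson 2011).

To state the results, consider a CSP with $n$ variables, a finite domain $Dom$, and solution set $S\subseteq Dom^n$. A **box** is a product $Y=Y_1\times\dots\times Y_n$ of non-empty subsets of $Dom$, called its sides. Define

$$Z_{(-1)} := \sum_{\text{boxes } Y\subseteq S} (-1)^{\sum_i (|Y_i|-1)}. \qquad (1)$$

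This is the expression of Kroc, Sabharwal, and Selman (2008; 2010), whose product of extended factors is the indicator of $Y\subseteq S$. The sign is the inclusion-exclusion sign. For a binary domain, its exponent is the number of $*$ entries in their notation.

Two small coloring instances are instructive. A triangle has six colorings, each a cluster by itself, and $Z_{(-1)}=6$. A single edge has six colorings forming one cluster, and six further boxes with one side of size two, so $Z_{(-1)}=6-6=0$. Since (1) is multiplicative over disjoint unions, a triangle together with a disjoint edge has six clusters but $Z_{(-1)}=0$.

The 3-COL theorem in (Kroc, Sabharwal, and Selman 2010) assumes that each cluster has a vertex taking at most two colors. The last example meets this assumption, so the statement is false for disconnected graphs if read literally. The assumption is needed in each component, as the authors' accompanying remark on triangles suggests. Accordingly, call a cluster of colorings **anchored** if every connected component of the graph that has an edge contains a vertex taking at most two colors in that cluster.

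**Theorem 1.** *For every 2-SAT formula, $Z_{(-1)}$ equals the number of clusters.*

**Theorem 2.** *For 3-COL on any finite simple graph, $Z_{(-1)}$ equals the number of anchored clusters. In particular, it never exceeds the number of clusters, and it is exact if and only if every cluster is anchored.*

For connected graphs, Theorem 2 contains the original statement as written. For general graphs, it gives exactness under the weakest possible condition. No vertex of a triangle can ever be recolored, so it also covers all graphs with a triangle in every component.

## Main Argument Behind the Two Theorems

We first give the values a direction.

- **2-SAT.** If there is no solution, both counts are 0. Otherwise, negate variables so that $(1,\dots,1)$ is a solution; this changes neither count. To *raise* a variable is to change it from 0 to 1. A variable with value 1 cannot be raised.
- **3-COL.** Delete isolated vertices. Each one only multiplies $Z_{(-1)}$ by $3-3+1=1$ and replaces each cluster $C$ by $C\times Dom$, so neither count in Theorem 2 changes. Take the colors to be the integers modulo 3. To *raise* a vertex is to add 1 to its color.

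In both problems, any two distinct values have the form $a,\,a+1$ for exactly one $a$. Every step between solutions is therefore either a raise or the reverse of one, which we call a *drop*.

Write $x+e_i$ for $x$ with variable $i$ raised, and $x+e_I$ for $x$ with all variables in the set $I$ raised. For $x\in S$, let $U(x)$ be the set of variables $i$ for which $x+e_i$ is defined and lies in $S$. A **peak** is a solution $x$ with $U(x)=\emptyset$.

The key observation is that raises available separately are available together:

$$x\in S \ \text{ and } \ I\subseteq U(x) \quad\Longrightarrow\quad x+e_I\in S. \qquad (2)$$

Indeed, a constraint with at most one variable in $I$ sees the same values in $x+e_I$ as in one of the solutions $x$ or $x+e_i$ with $i\in I$. A clause with both variables in $I$ sees the values $(1,1)$, which satisfy it. An edge with both ends in $I$ sees two distinct colors each increased by 1, and these are still distinct.

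**Lemma 1.** *In both problems, $Z_{(-1)}$ is the number of peaks.*

*Proof.* A box inside $S$ has no side of size three, because a vertex given all three colors would leave none for its neighbor. So each side is $\{a\}$ or $\{a,a+1\}$ for a unique $a$, and the box is $\{x+e_J : J\subseteq I\}$ for a unique pair $(x,I)$. By (2), a box of this form lies in $S$ exactly when $x\in S$ and $I\subseteq U(x)$. Hence

$$Z_{(-1)}=\sum_{x\in S}\ \sum_{I\subseteq U(x)}(-1)^{|I|}.$$

The inner sum is 1 if $U(x)$ is empty and 0 otherwise. ∎

**Lemma 2.** *In both problems, a cluster has at most one peak.*

*Proof.* Suppose that distinct peaks $p$ and $q$ share a cluster. No raise leaves a peak, so every path from $p$ to $q$ starts with a drop and ends with a raise. Among the shortest such paths, choose one whose first raise comes earliest. That raise follows a drop, so the path contains consecutive solutions

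$$y+e_i,\quad y,\quad y+e_j,$$

where $i\ne j$ because the path is shortest. By (2), we may replace $y$ with the solution $y+e_i+e_j$. The new path has the same length and an earlier first raise, a contradiction. ∎

Thus $Z_{(-1)}$ counts the clusters that contain a peak, and it remains to identify them.

*Proof of Theorem 1.* Every cluster contains a peak, namely any of its solutions with the most 1s. ∎

*Proof of Theorem 2.* We show that a cluster has a peak if and only if it is anchored.

Suppose it has no peak. Then we can keep raising vertices within it forever, and some vertex $v$ is raised infinitely often. So is each neighbor of $v$, since otherwise that neighbor would settle on one color and $v$ would eventually run into it. Repeating this along paths, every vertex in the component of $v$ is raised infinitely often and thus takes all three colors. The cluster is not anchored.

Conversely, suppose the cluster has a peak $p$. Then every vertex $v$ has a neighbor of color $p_v+1$. Following such neighbors within any component, we reach a cycle along which the color increases by 1 at each step. Each vertex of this cycle sees both other colors on the cycle, so none of them can be the first to change color on a path from $p$. Each therefore takes just one color in the cluster, and the cluster is anchored. ∎

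The last paragraph is needed only to show that the condition is sharp. The exactness statements of Kroc, Sabharwal, and Selman follow from what precedes it. Neither fragmentation nor simultaneous valuation arises, because we never restrict a variable and pass to a smaller instance.
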